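\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\Cut}{\mathrm{Cut}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{List-Decodable Mean Estimation and Clustering\\ with Optimal Guarantees in Nearly-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mean estimation from $N$ points in $\R^d$ when only an $\alpha$-fraction of them come from the target distribution, whose covariance is at most $\sigma^2 I$, and the rest are adversarial. We give an algorithm that runs in time $\Ot(Nd)$, for every $\alpha$, and outputs $O(1/\alpha)$ candidates, one of which has the optimal error $O(\sigma/\sqrt{\alpha})$. Earlier algorithms with this error were slower by a factor of at least $1/\alpha$. The one earlier algorithm that avoided this factor took time $N^{1+\Omega(1)}d$ and lost a logarithm in the error.

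We deduce this from a theorem in which $\alpha$ does not appear. Any $N$ points can be \emph{denoised} in time $\Ot(Nd)$ so that, simultaneously for every subset $S$ with covariance at most $\sigma^2 I$, $99\%$ of the points of $S$ land within $O(\sigma\sqrt{N/|S|})$ of the mean of $S$. This also gives nearly-linear time clustering of bounded covariance mixtures at the optimal separation, with arbitrary unknown weights and any number of components.

Our main tool is a low-diameter decomposition for the spectral norm. It is a random partition of the data into parts of small covariance that keeps most of any given bounded covariance set together.
\end{abstract}

\section{Introduction}

\subsection{Background}

The mean of a high-dimensional distribution can be estimated in polynomial time, with dimension-independent error, even when a constant fraction of the samples are corrupted~\cite{DKKLMS16,LRV16}. Cheng, Diakonikolas and Ge~\cite{CDG19} showed that nearly-linear time suffices, and they asked how far this extends across robust learning.

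Their algorithm needs the good samples to be a large majority. We consider the opposite regime, in which almost all of the data may be corrupted.

\begin{definition}[\cite{CSV17}]\label{def:model}
Let $0<\alpha\le 1/2$ and let $D$ be a distribution on $\R^d$. Draw $\lceil\alpha N\rceil$ independent samples from $D$. An adversary looks at them, adds arbitrary points until there are $N$ in total, and reorders the result. We call the resulting set \emph{$\alpha$-pure}.
\end{definition}

The adversary can plant about $1/\alpha$ translated copies of $D$, so no single answer can be accurate. The goal of \emph{list-decodable} mean estimation is to output $O(1/\alpha)$ candidates, one of which is close to the mean. The problem includes estimating the means of a mixture, since each component of weight at least $\alpha$ can play the role of $D$. If $D$ has covariance at most $\sigma^2I$, the best possible error is $\Theta(\sigma/\sqrt\alpha)$~\cite{DKS18,CMY20}.

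The parameter $1/\alpha$ counts clusters and can be polynomial in $N$. Algorithms with optimal error work with $1/\alpha$ principal components, at a cost of at least $Nd/\alpha$. This leads to the following question.

\begin{quote}
\emph{Can the optimal error be achieved in nearly-linear time, no matter how small the fraction of good samples is?}
\end{quote}

\subsection{Our Results}

The answer is yes. Throughout, $\Ot(\cdot)$ hides factors polylogarithmic in $N$ and $d$.

\begin{theorem}[List-Decodable Mean Estimation]\label{thm:list}
Let $D$ have mean $\mu^\star$ and covariance at most $\sigma^2I$. There is an algorithm that, given $\sigma$, $\alpha$ and an $\alpha$-pure set of $N=\Omega(d/\alpha)$ points, runs in time $\Ot(Nd)$ and outputs at most $4/\alpha$ vectors. With probability at least $9/10$, one of them is within $O(\sigma/\sqrt\alpha)$ of $\mu^\star$.
\end{theorem}

The error and the list size are optimal up to constant factors. Theorem~\ref{thm:list} comes from a statement about arbitrary points $X_1,\dots,X_N\in\R^d$. For nonempty $S\subseteq[N]$, let
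\[
\mu_S=\frac1{|S|}\sum_{i\in S}X_i,\qquad A_S=\sum_{i\in S}(X_i-\mu_S)(X_i-\mu_S)^\top .
\]
We call $S$ \emph{$\sigma$-good} if $A_S\preceq\sigma^2|S|\,I$. The points of a good set may all be at distance $\sigma\sqrt d$ from its mean. Our main theorem removes this dependence on $d$ for all good sets at once.

\begin{theorem}[Simultaneous Denoising]\label{thm:denoise}
There is an algorithm that, given $X_1,\dots,X_N\in\R^d$, $\sigma>0$ and $0<\eps\le1/2$, runs in time $\Ot(Nd)/\poly(\eps)$ and outputs a representation of vectors $Y_1,\dots,Y_N\in\R^d$. With high probability, \emph{every} $\sigma$-good set $S$ contains at least $(1-\eps)|S|$ indices $i$ with
\[
\norm{Y_i-\mu_S}\le O\!\left(\frac{\sigma}{\eps}\sqrt{\frac{N}{|S|}}\right).
\]
From the representation, any one $Y_i$ can be computed in time $\Ot(d^2)/\poly(\eps)$. For any $g\in\R^d$, all $N$ numbers $\inner{g,Y_i}$ can be computed in time $\Ot(Nd)/\poly(\eps)$.
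\end{theorem}

There may be exponentially many good sets, overlapping and of all sizes. Each receives the error that is optimal for its own size. As a result, we can cluster without knowing the number of clusters or their weights.

\begin{theorem}[Clustering]\label{thm:cluster}
Let $S_1,\dots,S_k$ be disjoint $\sigma$-good sets covering all but $10^{-4}N$ of the points. Let $\alpha_j=|S_j|/N$, and suppose that for a sufficiently large universal constant $C_0$,
\[
\norm{\mu_{S_j}-\mu_{S_{j'}}}\ge C_0\,\sigma\left(\alpha_j^{-1/2}+\alpha_{j'}^{-1/2}\right)\qquad\text{for all } j\ne j'.
\]
There is an algorithm that, given only the points and $\sigma$, labels the points in time $\Ot(Nd)$. With probability at least $9/10$, there is a set of at least $0.99N$ indices in $\bigcup_jS_j$ within which two indices have the same label if and only if they lie in the same $S_j$.
\end{theorem}

By Fact~\ref{fact:csv} below, this applies to $N=\Omega((d+\log(1/\alpha))/\alpha)$ samples from any mixture with bounded covariances, weights at least $\alpha$, and the stated separation. For $k$ equal weights the separation is $O(\sigma\sqrt k)$, which is necessary regardless of running time; see~\cite{DKLP25}.

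The following structural result underlies all three theorems.

\begin{theorem}[Spectral Low-Diameter Decomposition]\label{thm:ldd}
Let $0<\gamma\le1/2$. There is a number $L=O(\gamma^{-2}\log^6(Nd/\gamma))$ and a randomized algorithm that, given the points, $\sigma$ and $\gamma$, outputs a partition $\mathcal P$ of $[N]$ in time $O(Nd\log^4(Nd/\gamma))$ such that:
\begin{enumerate}
\item[(a)] With probability at least $1-\gamma$, every $C\in\mathcal P$ satisfies $A_C\preceq L\sigma^2|C|\,I$.
\item[(b)] For every $S\subseteq[N]$ and $s\ge|S|$ with $A_S\preceq\sigma^2sI$, we have $\E\big[\max_{C\in\mathcal P}|S\cap C|\big]\ge|S|-\gamma s$.
\end{enumerate}
\end{theorem}

Because the parts are disjoint, the decomposition can be applied repeatedly without multiplying the work. We use this to handle smooth, strongly convex losses in the general framework for learning from untrusted data of~\cite{CSV17}.

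\begin{theorem}[Optimization with Untrusted Data]\label{thm:opt}
Let $f_1,\dots,f_N:\R^d\to\R$ be differentiable, and let $S$ be an unknown set of at least $\alpha N$ indices. Suppose that $f_S=\frac1{|S|}\sum_{i\in S}f_i$ is $1$-smooth and $(1/\kappa)$-strongly convex, with minimizer $\theta^\star$ of norm at most $B$. Suppose also that for every $\theta$, the set $S$ is $\sigma$-good for the points $\nabla f_i(\theta)$. Let $T=\lceil\kappa\ln(2+B/\sigma)\rceil$. Given $\alpha,\sigma,\kappa,B$, we can use $TN$ gradient evaluations and time $\Ot(TNd)$ to output at most $2/\alpha$ vectors such that, with probability at least $9/10$, one of them is within $\Ot(\kappa T\sigma/\sqrt\alpha)$ of $\theta^\star$. Here $\Ot$ also hides powers of $\log T$.
\end{theorem}

\subsection{Related and Prior Work}

For a minority of outliers, the algorithm of~\cite{CDG19} was followed by algorithms whose running time has no polynomial dependence on the corruption rate~\cite{DHL19,DL22}. Charikar, Steinhardt and Valiant~\cite{CSV17} gave the first polynomial time algorithm for a majority of outliers, based on semidefinite programming. The table lists later progress for $\sigma=1$, omitting constant factors. All of these algorithms output $O(1/\alpha)$ candidates.

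\begin{center}
\begin{tabular}{lll}
\hline
Reference & Error & Running time\\
\hline
\cite{CSV17} & $\sqrt{\log(1/\alpha)/\alpha}$ & $\poly(N,d)$\\
\cite{DKK20} & $\log(1/\alpha)/\sqrt\alpha$ & $\Ot(N^2d)/\poly(\alpha)$\\
\cite{CMY20} & $1/\sqrt\alpha$ & $\Ot(Nd)/\poly(\alpha)$\\
\cite{DKKLT21} & $1/\sqrt\alpha$ & $\Ot(Nd/\alpha)+\poly(1/\alpha)$\\
\cite{DKKLT22} & $\log(1/\alpha)/\sqrt\alpha$ & $N^{1+c}d$, for any fixed $c>0$\\
Theorem~\ref{thm:list} & $1/\sqrt\alpha$ & $\Ot(Nd)$\\
\hline
\end{tabular}
\end{center}

The closest work is that of Diakonikolas, Kane, Kongsgaard, Li and Tian~\cite{DKKLT22}, which also clusters mixtures in almost-linear time at separation $\widetilde\Omega(\sigma/\sqrt{\min_j\alpha_j})$. Theorem~\ref{thm:list} removes both its factor $N^c$ in the time and its logarithm in the error. Theorem~\ref{thm:cluster} also replaces the minimum weight by the weights of the two clusters concerned. Separation conditions of this pairwise form go back to Achlioptas and McSherry~\cite{AM05}, whose algorithm uses $k$ principal components. We are not aware of an earlier analogue of Theorem~\ref{thm:denoise} that treats all set sizes at once.

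Smaller errors are possible when higher moments are certifiably bounded~\cite{HL18,KSS18,DKS18}. See~\cite{HT26} for what is known without certifiability.

\subsection{Our Approach and Techniques}

\paragraph{Partitioning.}
The multifilter algorithms~\cite{DKS18,DKK20,DKKLT22} find a direction of large variance and split the data along it into overlapping pieces. The overlap protects the good set, but it duplicates points, and this is the source of the factor $N^c$. We instead cut by a randomly shifted grid of width $R$, a standard device from metric decompositions and hashing~\cite{CCGGP98,DIIM04}. A good set has variance at most $\sigma^2$ in every direction, so one cut removes an $O(\sigma/R)$ fraction of it in expectation, however the direction was chosen.

We take the choice of directions and the trace potential from~\cite{DKKLT22}. They ensure that polylogarithmically many cuts suffice, so a polylogarithmic $R/\sigma$ protects the good set. The means of the resulting parts already have the optimal error up to logarithmic factors.

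\paragraph{Removing the logarithms.}
Inside a part we follow the plan of~\cite{DKKLT21}: filter with whitened scores until few directions have large variance, then use a sample to estimate the mean in those directions and the center of the part in all others. Finding these directions is what costs $Nd/\alpha$.

After the decomposition, however, the largest eigenvalue exceeds the relevant threshold by only a polylogarithmic factor. The projection onto the large directions can therefore be replaced by a low-degree matrix polynomial, as in principal component projection~\cite{FMMS16}, whose cost does not depend on the number of directions. We estimate scores by sketching, as in~\cite{DHL19}, and bound the number of filtering rounds with a log-determinant potential.

\paragraph{All good sets at once.}
The filter is safe for a good set $S$ while the number of large directions exceeds roughly $N/|S|$. We let it run to the end and denoise each point with the last projection recorded while that point was still present. The ranks of these projections decrease geometrically, so using all of them costs only a constant factor.

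Finally, we repeat the algorithm and take a median for each point separately~\cite{NY83}. This needs a union bound over the $N$ points only, and not over the good sets. Per-point estimates, and their aggregation over random partitions of the parameter space, also appear in~\cite{CSV17}.

\subsection{Structure of This Paper}

Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:ldd} proves Theorem~\ref{thm:ldd}, and Section~\ref{sec:denoise} proves Theorem~\ref{thm:denoise}. Section~\ref{sec:apps} derives the other three theorems.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{x}_W=(x^\top Wx)^{1/2}$ for $W\succeq0$. Scalar functions are applied to symmetric matrices through their eigenvalues. We count operations on real numbers, including rounding and drawing a Gaussian or uniform variable. ``With high probability'' means with probability at least $1-(2Nd)^{-c}$, for a constant $c$ of our choice. We fix
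\[
p=\lceil\log_2(8Nd)\rceil .
\]

For weights $w_i\ge0$, let $w(T)=\sum_{i\in T}w_i$. If $\bar x$ is the weighted mean of $(x_i)_{i\in T}$, then for every $c\in\R^d$,
\begin{equation}\label{eq:var}
\sum_{i\in T}w_i(x_i-c)(x_i-c)^\top=\sum_{i\in T}w_i(x_i-\bar x)(x_i-\bar x)^\top+w(T)(\bar x-c)(\bar x-c)^\top .
\end{equation}
In particular, for nonempty $T\subseteq S$,
\begin{equation}\label{eq:sub}
A_T\preceq A_S\qquad\text{and}\qquad |T|\,\norm{\mu_T-\mu_S}^2\le\norm{A_S}.
\end{equation}

\begin{fact}[Good Subsets of a Sample~\cite{CSV17}]\label{fact:csv}
Fix a constant $\eps>0$. Draw $n\ge d$ samples from a distribution with mean $\mu^\star$ and covariance at most $\sigma^2I$. With probability $1-e^{-\Omega(n)}$, some set $S$ of at least $(1-\eps)n$ of them satisfies $\sum_{i\in S}(X_i-\mu^\star)(X_i-\mu^\star)^\top\preceq O(\sigma^2n)I$. Hence $S$ is $O(\sigma)$-good and $\norm{\mu_S-\mu^\star}=O(\sigma)$.
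\end{fact}

\begin{fact}[Gaussian Sketching~\cite{AT11}]\label{fact:jl}
Let $M\succeq0$ and let $g_1,\dots,g_m\sim\NN(0,I)$ be independent. With probability $1-2e^{-\Omega(m)}$, we have $\frac1m\sum_l g_l^\top Mg_l\in[0.9,1.1]\cdot\tr M$.
\end{fact}

Taking $M$ of rank one gives the Johnson--Lindenstrauss lemma. From the inner products of polynomially many vectors with $O(p)$ Gaussian vectors, we obtain \emph{sketched distances}. Each can be evaluated in time $O(p)$. After rescaling, with high probability, each lies between the true distance and twice the true distance.

\begin{fact}[Polynomial Approximation; see~{\cite[Theorem 8.2]{Tre13}}]\label{fact:poly}
Let $B\ge1$ and $0<\delta,\xi\le1/2$. Let $f$ be real on $[0,B]$, and analytic with $|f|\le2$ on the complex $\delta$-neighborhood of $[0,B]$. Then a Chebyshev interpolant of degree $O(\frac B\delta\log\frac B{\delta\xi})$ is within $\xi$ of $f$ on $[0,B]$.
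\end{fact}

\begin{fact}[Matrix Sampling; see~\cite{Tro15}]\label{fact:sample}
Let $A=\sum_iv_iv_i^\top\preceq LI$, where $v_i\in\R^d$ and $L\ge1$. Sample $O(L^2d\log(2d/\delta))$ terms with probabilities proportional to $\norm{v_i}^2$, and let $\widetilde A$ be the average of the corresponding matrices $\tr(A)\,v_iv_i^\top/\norm{v_i}^2$. Then $\|\widetilde A-A\|\le1$ with probability at least $1-\delta$.
\end{fact}

We also use the Golden--Thompson inequality: $\tr e^{U+V}\le\tr(e^Ue^V)$ for symmetric $U$ and $V$.

\section{Spectral Low-Diameter Decomposition}\label{sec:ldd}

In this section we prove Theorem~\ref{thm:ldd}. By rescaling, assume $\sigma=1$.

\subsection{Random Cuts and Algorithm Description}

Given $W\succeq0$, $R>0$ and an integer $m$, the procedure $\Cut(W,R)$ draws independent vectors $g_1,\dots,g_m\sim\NN(0,W)$ and independent uniform shifts $b_1,\dots,b_m\in[0,R)$. It assigns to each $x\in\R^d$ the \emph{cell}
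\[
\Big(\big\lfloor(\inner{g_l,x}+b_l)/R\big\rfloor\Big)_{l=1}^m ,
\]
and groups the points of the set being cut according to their cells.

\begin{lemma}[Random Cuts]\label{lem:cut}
Fix $x,y\in\R^d$. They lie in different cells with probability at most $m\norm{x-y}_W/R$. If $\norm{x-y}_W>2R$, they lie in the same cell with probability at most $2^{-m}$.
\end{lemma}
\begin{proof}
The variable $\inner{g_l,x-y}$ is a centered Gaussian with standard deviation $\norm{x-y}_W$. Given $g_l$, the $l$-th coordinates of the two cells differ with probability at most $|\inner{g_l,x-y}|/R$. Taking expectations and summing over $l$ gives the first claim. The coordinates can agree only if $|\inner{g_l,x-y}|<R$. When $\norm{x-y}_W>2R$, this has probability at most $1/2$.
\end{proof}

Let $m$ be a large constant multiple of $\log(Nd/\gamma)$, and set
\[
K=7p^2,\qquad R=4m(K+1)/\gamma,\qquad L=64R^2 .
\]

\begin{algorithm}[h]
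\caption{Spectral Low-Diameter Decomposition}\label{alg:ldd}
Split $[N]$ by $\Cut(I/N,R)$, and call all resulting parts active\;
\For{$K$ rounds}{
 \ForEach{part $C$ that is active at the start of the round}{
  Compute an estimate $t_C$ of $\tr(A_C^{2p})$ by Fact~\ref{fact:jl}, using $m$ vectors\;
  \eIf{$t_C^{1/(2p)}\le32R^2|C|$}{Make $C$ inactive\;}
  {Split $C$ into active parts by $\Cut(A_C^{2p}/t_C,R)$, with fresh randomness\;}
 }
}
\Return{all current parts}\;
\end{algorithm}

A product of $A_C$ with a vector costs $O(|C|d)$. Both the estimate and the cut need only $m$ vectors of the form $A_C^pg$. The parts are disjoint, so a round costs $O(Ndmp)$, and the total time is as claimed.

Call a run \emph{regular} if every $t_C$ is within a factor $2$ of $\tr(A_C^{2p})$, and every call $\Cut(W,R)$ produces parts of diameter at most $2R$ in $\norm{\cdot}_W$. By Fact~\ref{fact:jl}, Lemma~\ref{lem:cut} and a union bound, a run is regular with probability at least $1-\gamma/2$.

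\subsection{Every Cut Makes Progress}

Following~\cite{DKKLT22}, we measure progress by $\Phi(C)=\tr(A_C^{2p+1})$.

\begin{lemma}[Large Covariance $\Rightarrow$ Progress]\label{lem:progress}
In a regular run, if the loop splits $C$ and $C'$ is one of the resulting parts, then $\Phi(C')\le\Phi(C)/2$.
\end{lemma}
\begin{proof}
Write $A=A_C$, $B=A_{C'}$ and $t=t_C$. By~\eqref{eq:sub}, $B\preceq A$. If $v$ is a unit eigenvector of $B$ with eigenvalue $b$, Jensen's inequality gives $v^\top A^{2p}v\ge(v^\top Av)^{2p}\ge b^{2p}$. Multiplying by $b$ and summing over an eigenbasis, we get $\tr(B^{2p+1})\le\tr(BA^{2p})$. Since $C'$ has diameter at most $2R$ for $W=A^{2p}/t$,
\[
\Phi(C')\le t\,\tr(BW)=t\sum_{i\in C'}\norm{X_i-\mu_{C'}}_W^2\le4R^2|C|\,t .
\]
On the other hand, $A$ has rank at most $N$. By the power mean inequality and $(2N)^{1/(2p)}\le2$,
\[
\Phi(C)\ge\tr(A^{2p})\left(\frac{\tr(A^{2p})}N\right)^{1/(2p)}\ge\frac t2\cdot\frac{t^{1/(2p)}}2>8R^2|C|\,t .\qedhere
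\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ldd}}

\begin{proof}
\emph{Part (a).} Consider a regular run. Then $t_C^{1/(2p)}$ is always within a factor $2$ of $\norm{A_C}$. So every inactive part satisfies $\norm{A_C}\le64R^2|C|=L|C|$, and it suffices to show that no part remains active.

After the first cut, every part has Euclidean diameter at most $2R\sqrt N$. Hence $\tr A_C\le4R^2N^2$ and $\Phi(C)\le(4R^2N^2)^{2p+1}$. A part that is split in the loop has $\norm{A_C}\ge16R^2$, and so $\Phi(C)\ge(16R^2)^{2p+1}$. By Lemma~\ref{lem:progress}, a split in round $k$ therefore requires $k-1\le2(2p+1)\log_2N\le6p^2$. No part is split in round $K$.

\emph{Part (b).} Follow the chain of parts obtained by choosing, at each cut, the cell that contains $\mu_S$. Stop if this part becomes empty or inactive. The chain has at most $K+1$ cuts. By Lemma~\ref{lem:cut} and Cauchy--Schwarz, the conditional expectation of the number of points of $S$ lost in a cut with matrix $W$ is at most
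\[
\frac mR\sum_{i\in S}\norm{X_i-\mu_S}_W\le\frac mR\sqrt{|S|\,\tr(WA_S)} .
\]
For the first cut, $\tr(WA_S)\le s$, because $A_S$ has rank at most $N$. For a later cut whose estimate $t_C$ is accurate, $\tr W\le2$, and so $\tr(WA_S)\le2s$. These cuts lose at most $(K+1)\cdot2ms/R=\gamma s/2$ points in expectation. An inaccurate estimate occurs with probability at most $\gamma/2$ and costs at most $s$ further points.
\end{proof}

\section{Simultaneous Denoising}\label{sec:denoise}

In this section we prove Theorem~\ref{thm:denoise}. Again assume $\sigma=1$. Set $\gamma=\eps/28$ and $\lambda=64N/\gamma$. Within this section, $\Ot$ also hides $\poly(1/\gamma)$.

\subsection{Soft Projections and Algorithm Description}

We first run Algorithm~\ref{alg:ldd} and then treat each part separately. Fix a part $C$ with $A_C\preceq L|C|I$. For $i\in C$ and $w\in[0,1]^C$, put
\[
x_i=\frac{X_i-\mu_C}{\sqrt\lambda},\qquad A(w)=\sum_{i\in C}w_ix_ix_i^\top .
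\]
Then $0\preceq A(w)\preceq LI$. Define
\[
\varphi(z)=\frac1{1+e^{-p(z-2)}},\qquad\psi(z)=\frac{\varphi(z)}{1+z},\qquad h(w)=\tr\varphi(A(w)),\qquad\tau_i(w)=x_i^\top\psi(A(w))\,x_i .
\]
The matrix $\varphi(A(w))$ is a soft projection onto the eigenvalues above $2$, and $h(w)$ is a soft count of them. The numbers $\tau_i$ are our outlier scores.

\begin{lemma}[Estimating the Scores]\label{lem:scores}
Given $w$, in time $\Ot(|C|d\log(1/\delta))$ we can compute $\widehat h$ and $(\widehat\tau_i)_{i\in C}$ that, with probability at least $1-\delta$, are all within a factor $2$ of $h(w)$ and $\tau_i(w)$ respectively.
\end{lemma}
\begin{proof}
Within distance $1/(2p)$ of $[0,L]$, the real part of $1+e^{-p(z-2)}$ is at least $1$, and that of $1+z$ is at least $1/2$. So $\sqrt\varphi$ and $\sqrt\psi$ are analytic and bounded by $2$ there. On $[0,L]$ we have $\varphi\ge\psi\ge e^{-2p}/(2+2L)$. Fact~\ref{fact:poly} therefore gives polynomials $\pi_1,\pi_2$ of degree $\Ot(1)$ that approximate $\sqrt\varphi,\sqrt\psi$ on $[0,L]$ with \emph{relative} error $1/100$.

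Let $\widehat h$ and $\widehat\tau_i$ be the averages of $\norm{\pi_1(A(w))g}^2$ and $\inner{\pi_2(A(w))g,x_i}^2$ over $O(\log(N/\delta))$ standard Gaussian vectors $g$. The claim follows from Fact~\ref{fact:jl}.
\end{proof}

The next lemma gives a version of the soft projection that is cheap to apply to a single vector.

\begin{lemma}[Shrinkage Matrices]\label{lem:shrink}
Given $w$, in time $\Ot(|C|d\log(1/\delta))$ we can construct a symmetric matrix $M$ that can be applied to a vector in time $\Ot(d\min\{d,|C|\}\log(1/\delta))$. With probability at least $1-\delta$,
\[
\tr(M^2)\le2h(w)+2,\qquad\norm{I-M}\le2,\qquad(I-M)A(w)(I-M)\preceq10I .
\]
\end{lemma}
\begin{proof}
Let $\widetilde A$ approximate $A=A(w)$ as in Fact~\ref{fact:sample}, with repeated terms merged. (If $A=0$, take $\widetilde A=0$.) Let $\xi=1/(dL)$. By Fact~\ref{fact:poly}, there is a polynomial $\pi$ of degree $\Ot(1)$ within $\xi$ of $z\mapsto\varphi(z-1)$ on $[0,L+1]$. Put $M=\pi(\widetilde A)$. The time bounds and the bound on $\norm{I-M}$ are immediate.

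Since $\widetilde A-I\preceq A$, each eigenvalue of $\widetilde A-I$ is at most the corresponding eigenvalue of $A$. The function $\varphi$ is increasing with values in $(0,1)$, so
\[
\tr(M^2)\le2\tr\varphi(\widetilde A-I)+2d\xi^2\le2h(w)+2 .
\]
Finally, $A\preceq\widetilde A+I$ and $1-\varphi(z-1)\le\min\{1,e^{3-z}\}$. For $z\in[0,L+1]$ this gives
\[
(1-\pi(z))^2(z+1)\le2\min\{1,e^{6-2z}\}(z+1)+2\xi^2(L+2)\le10 .\qedhere
\]
\end{proof}

Let $J$ be the least integer with $2^J>2d$.

\begin{algorithm}[h]
\caption{Denoising One Part $C$}\label{alg:part}
Set $w_i=1$ for all $i\in C$, and compute $\widehat h$ and $\widehat\tau$ (Lemma~\ref{lem:scores})\;
\While{$\widehat h\ge1$}{
 Find $\eta>0$ with $\sum_iw_i\widehat\tau_i\min\{1,\eta\widehat\tau_i\}=\frac12\sum_iw_i\widehat\tau_i$\;
 Replace each $w_i$ by $w_i(1-\min\{1,\eta\widehat\tau_i\})$, and recompute $\widehat h$ and $\widehat\tau$\;
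}
\For{$j=0$ \KwTo $J$}{
 Let $w^{(j)}$ be the first weight vector whose estimate satisfied $\widehat h<2^j$\;
 Construct a shrinkage matrix $M_j$ for $w^{(j)}$ (Lemma~\ref{lem:shrink})\;
}
For each $i\in C$, let $j(i)$ be the least $j$ with $w^{(j)}_i\ge1/2$\;
\Return{the vectors $Z_i=\mu_C+M_{j(i)}(X_i-\mu_C)$, in implicit form}\;
\end{algorithm}

The equation for $\eta$ is piecewise linear and can be solved by sorting. We choose $\delta$ so that all calls to Lemmas~\ref{lem:scores} and~\ref{lem:shrink}, over all parts, succeed together with probability at least $1-\gamma$. By Lemma~\ref{lem:rounds} below, $\log(1/\delta)=\Ot(1)$ suffices. In the next three lemmas we assume that these calls succeed. Then $\widehat h\le2d$ always, so
\[
w^{(0)}\le w^{(1)}\le\dots\le w^{(J)}=(1,\dots,1),
\]
and $j(i)$ is well defined. If a failure makes the algorithm exceed its time bound or leaves a step undefined, we return $Z_i=X_i$ on that part.

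\subsection{The Filter Is Safe}

Consider one round of the loop, and write $A$, $h$, $\tau_i$ for the current values. We have $h\ge1/2$. The eigenvalues of $A$ below $1$ contribute at most $de^{-p}\le1/8$ to $h$, and every other eigenvalue $z$ satisfies $z\psi(z)\ge\varphi(z)/2$. Hence
\begin{equation}\label{eq:total}
\sum_{i\in C}w_i\widehat\tau_i\ge\frac12\tr(A\psi(A))\ge\frac14\left(h-\frac18\right)\ge\frac h8 .
\end{equation}

\begin{lemma}[Many Large Directions $\Rightarrow$ Safe Filtering]\label{lem:safe}
Let $S$ be $1$-good, let $T=S\cap C$, and let $\beta=|S|/\lambda$. If $2^{j-1}\ge1/\beta$ or $j=J$, then $\sum_{i\in T}(1-w^{(j)}_i)\le\gamma|S|$.
\end{lemma}
\begin{proof}
There is nothing to prove for $j=J$. Otherwise, every update that precedes $w^{(j)}$ is made with $h\ge\widehat h/2\ge2^{j-1}\ge1/\beta$. Consider such an update, with $w(T)>0$, and let $\bar x$ be the weighted mean of $(x_i)_{i\in T}$. By~\eqref{eq:var},
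\[
\sum_{i\in T}w_ix_ix_i^\top\preceq\beta I+w(T)\bar x\bar x^\top
\qquad\text{and}\qquad
w(T)\bar x\bar x^\top\preceq A .
\]
The second inequality gives $w(T)\bar x^\top\psi(A)\bar x\le\norm{A\psi(A)}\le1$. Since $\tr\psi(A)\le h$, the first then gives
\[
\sum_{i\in T}w_i\tau_i\le\beta h+1\le2\beta h .
\]
So the update removes weight at most $\eta\sum_{i\in T}w_i\widehat\tau_i\le4\eta\beta h$ from $T$.

By the choice of $\eta$, the indices with $\eta\widehat\tau_i\ge1$ carry at most half of $\sum_iw_i\widehat\tau_i$. Each other index loses weight exactly $\eta w_i\widehat\tau_i$. By~\eqref{eq:total}, the update removes weight at least $\eta h/16$ from $C$.

Thus $T$ loses at most $64\beta$ times what $C$ loses. The part $C$ can lose at most $N$ in total, and $64\beta N=\gamma|S|$.
\end{proof}

\subsection{The Filter Terminates Quickly}

\begin{lemma}[Number of Rounds]\label{lem:rounds}
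The loop in Algorithm~\ref{alg:part} ends after $O(pL^2\log(dpL))$ rounds.
\end{lemma}
\begin{proof}
Let $H=p(A(w)-2I)$, and define the potential $F(w)=\ln\det(I+e^H)$. Put $P=\varphi(A(w))=(I+e^H)^{-1}e^H$. For real $y\le pL$,
\[
\frac{e^y}{1+e^y}\le\ln(1+e^y)\le2(1+pL)\frac{e^y}{1+e^y}.
\]
Summing over the eigenvalues of $H$ gives
\begin{equation}\label{eq:Fh}
h(w)\le F(w)\le2(1+pL)\,h(w).
\end{equation}

We next note that $\det(I+e^{U+V})\le\det(I+e^Ue^V)$ for symmetric $U$ and $V$. Indeed, $\det(I+B)=\sum_k\tr(\wedge^kB)$ for every square matrix $B$. The exterior power $\wedge^k$ is multiplicative, and $\wedge^ke^U$ is the exponential of a symmetric matrix that depends linearly on $U$. So Golden--Thompson applies to each term.

Let $w'$ be the updated weights, and let $E=p(A(w)-A(w'))$. Then $0\preceq E\preceq pLI$. We have the identity
\[
I+e^He^{-E}=(I+e^H)\big(I-P(I-e^{-E})\big),
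\]
and the eigenvalues of $P(I-e^{-E})$ lie in $[0,1)$. Using $\ln(1-y)\le-y$ and $1-e^{-y}\ge y/(1+y)$, we obtain
\[
F(w')\le F(w)-\tr\big(P(I-e^{-E})\big)\le F(w)-\frac{\tr(PE)}{1+pL}.
\]
Now $P\succeq\psi(A(w))$. By the choice of $\eta$ and~\eqref{eq:total},
\[
\tr(PE)\ge p\sum_i(w_i-w_i')\tau_i\ge\frac p2\sum_i(w_i-w_i')\widehat\tau_i=\frac p4\sum_iw_i\widehat\tau_i\ge\frac{p\,h(w)}{32}.
\]
With~\eqref{eq:Fh}, each round multiplies $F$ by at most $1-p/(64(1+pL)^2)$. Initially $F\le2d(1+pL)$, and $F\ge1/2$ as long as the loop continues.
\end{proof}

Algorithm~\ref{alg:part} therefore takes time $\Ot(|C|d)$, which sums to $\Ot(Nd)$ over all parts. One vector $Z_i$ can be computed in time $\Ot(d^2)$. Since $\inner{g,Z_i}=\inner{g,\mu_C}+\inner{M_{j(i)}g,X_i-\mu_C}$, all inner products with a given $g$ can be computed in time $\Ot(Nd)$.

\subsection{Accuracy Within One Part}

\begin{lemma}[Most Points Are Denoised]\label{lem:acc}
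Let $S$ be $1$-good with $|S|=s$. All but at most $4\gamma s$ indices $i\in S\cap C$ satisfy
\[
\norm{Z_i-\mu_S}\le r_S:=\frac{112}\gamma\sqrt{\frac Ns}.
\]
\end{lemma}
\begin{proof}
Let $T=S\cap C$, $\beta=s/\lambda\le1/64$ and $\Delta=(\mu_S-\mu_C)/\sqrt\lambda$. Then
\begin{equation}\label{eq:goodT}
\sum_{i\in T}(x_i-\Delta)(x_i-\Delta)^\top\preceq\beta I .
\end{equation}
The error splits into a noise term and a bias term:
\begin{equation}\label{eq:split}
\frac{Z_i-\mu_S}{\sqrt\lambda}=M_{j(i)}(x_i-\Delta)-(I-M_{j(i)})\Delta .
\end{equation}
Write $T_j=\{i\in T:j(i)\le j\}$.

\emph{Noise.} Let $j^\star$ be the least $j$ that satisfies the hypothesis of Lemma~\ref{lem:safe}. Then $2^{j^\star}\le4/\beta$. Each index of $T\setminus T_{j^\star}$ has weight below $1/2$ in $w^{(j^\star)}$, so there are at most $2\gamma s$ of them. Since $h(w^{(j)})\le2^{j+1}$, Lemma~\ref{lem:shrink} gives $\tr(M_j^2)\le6\cdot2^j$. By~\eqref{eq:goodT},
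\[
\sum_{i\in T_{j^\star}}\norm{M_{j(i)}(x_i-\Delta)}^2\le\sum_{j\le j^\star}\beta\tr(M_j^2)\le12\beta\,2^{j^\star}\le48 .
\]
So, apart from at most $\gamma s$ further indices, the noise term has squared norm at most $48/(\gamma s)$.

\emph{Bias.} The sets $T_j$ are nested, so fewer than $\gamma s$ indices $i\in T$ have $|T_{j(i)}|<\gamma s$. Take any other index $i$, and let $j=j(i)$. Then $w^{(j)}(T)\ge\gamma s/2$. Writing $\Delta=x_{i'}-(x_{i'}-\Delta)$ for each $i'\in T$ and using~\eqref{eq:goodT}, we get
\[
w^{(j)}(T)\,\Delta\Delta^\top\preceq2A(w^{(j)})+2\beta I .
\]
Multiply by $I-M_j$ on both sides. Lemma~\ref{lem:shrink} gives $w^{(j)}(T)\norm{(I-M_j)\Delta}^2\le20+8\beta\le21$. So the bias term has squared norm at most $42/(\gamma s)$.

For the remaining indices, \eqref{eq:split} gives $\norm{Z_i-\mu_S}\le14\sqrt{\lambda/(\gamma s)}=r_S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:denoise}}

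\begin{proof}
A \emph{trial} consists of Algorithm~\ref{alg:ldd} followed by Algorithm~\ref{alg:part} on every part. Fix a $1$-good set $S$, and apply Lemma~\ref{lem:acc} to the part that contains the most points of $S$. In expectation, at most $\gamma|S|$ points of $S$ lie outside this part. The probability that Theorem~\ref{thm:ldd}(a) or a randomized subroutine fails is at most $2\gamma$. Hence
\[
\sum_{i\in S}\Pr\big[\norm{Z_i-\mu_S}>r_S\big]\le7\gamma|S| .
\]
Call $i\in S$ \emph{reliable for $S$} if its term in this sum is at most $1/4$. At most $28\gamma|S|=\eps|S|$ indices of $S$ are not reliable for $S$. Reliability depends only on the input, and not on the outcome of any trial.

Run $O(p)$ independent trials, and form sketched distances among all the resulting vectors. Fix $i$, and consider its copies $Z_i$, one from each trial. Define the \emph{spread} of a copy as the least $\rho$ such that more than half of the copies are within sketched distance $\rho$ of it. Let $Y_i$ be a copy of least spread. The time bounds follow from those for one trial.

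For each $i$ that is reliable for some good set, fix a largest such set $S_i$. Let $B_i$ be the ball of radius $r_{S_i}$ around $\mu_{S_i}$. By a Chernoff bound and a union bound over $i$, with high probability, more than half of the copies of $Z_i$ lie in $B_i$ for every such $i$. Assume this event, and that the sketched distances are accurate. A copy in $B_i$ then has spread at most $4r_{S_i}$, and so does $Y_i$. Two majorities intersect, so $Y_i$ is within $4r_{S_i}$ of $B_i$.

Now let $S$ be any good set for which $i$ is reliable. The ball $B_i$ and the ball of radius $r_S$ around $\mu_S$ each contain $Z_i$ with probability at least $3/4$, so they intersect. Also $r_{S_i}\le r_S$. Therefore
\[
\norm{Y_i-\mu_S}\le4r_{S_i}+2r_{S_i}+r_S\le7r_S .\qedhere
\]
\end{proof}

\section{List Decoding, Clustering and Optimization}\label{sec:apps}

After denoising, a good set of size $\alpha N$ can be located by comparing all points with $\Ot(1/\alpha)$ random pivots. This takes time $\Ot(N/\alpha)$, which is nearly linear unless $1/\alpha$ is much larger than $d$. In that remaining case, a Euclidean cut is already accurate enough. Let $m$ be a large constant multiple of $p$, and set
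\[
\alpha_0=\frac1{10^8m^2d}.
\]

\begin{lemma}[Coarse Cuts]\label{lem:coarse}
Apply $\Cut(I,R)$ to the input points, with $R\ge\sigma/\sqrt{\alpha_0}$. With high probability, all parts have diameter at most $2R$. For a $\sigma$-good set $S$, call $i\in S$ \emph{typical} if $X_i$ lies in the cell of $\mu_S$ and $\norm{X_i-\mu_S}\le R$. The expected number of indices of $S$ that are not typical is at most $2\cdot10^{-4}|S|$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:cut}. The average of $\norm{X_i-\mu_S}^2$ over $S$ is at most $\sigma^2d$. By Lemma~\ref{lem:cut} and Markov's inequality, the expected fraction of indices that are not typical is at most $m\sigma\sqrt d/R+\sigma^2d/R^2\le2\cdot10^{-4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:list}}

\begin{proposition}\label{prop:list}
Given arbitrary points, $\sigma$, and $\alpha\ge1/(2N)$, we can output at most $2/\alpha$ vectors in time $\Ot(Nd+d^2/\alpha)$ with the following property. For each $\sigma$-good set $S$ with $|S|\ge\alpha N$, with high probability, one of the vectors is within $O(\sigma/\sqrt\alpha)$ of $\mu_S$.
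\end{proposition}
\begin{proof}
Suppose first that $\alpha>\alpha_0$. Apply Theorem~\ref{thm:denoise} with $\eps=1/2$. For a known $r=O(\sigma/\sqrt\alpha)$, at least $\alpha N/2$ indices satisfy $\norm{Y_i-\mu_S}\le r$. Call these indices accurate.

Draw $O(p/\alpha)$ uniformly random pivots $a\in[N]$. Let $B_a$ be the set of $i$ such that $Y_i$ is within sketched distance $4r$ of $Y_a$. Among the sets $B_a$ of size at least $\alpha N/2$, greedily choose a maximal disjoint family, and output the corresponding vectors $Y_a$. There are at most $2/\alpha$ of them. The time is $\Ot(Nd+N/\alpha+d^2/\alpha)$, and $N/\alpha=\Ot(Nd)$.

With high probability, some pivot $a$ is accurate. Then $B_a$ contains all accurate indices, so it meets some chosen set $B_{a'}$. It follows that $\norm{Y_{a'}-\mu_S}\le9r$.

Now suppose that $\alpha\le\alpha_0$. Apply Lemma~\ref{lem:coarse} independently $O(p)$ times, with $R=\sigma/\sqrt\alpha$. Among all resulting parts of size at least $\alpha N/2$, greedily choose a maximal disjoint family, and output one input point from each. With high probability, in some repetition at least half of $S$ is typical. The part containing these indices meets a chosen part, whose output point is within $2R+2R+R$ of $\mu_S$.
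\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
By Fact~\ref{fact:csv}, with probability at least $0.99$ the input contains an $O(\sigma)$-good set of size at least $\alpha N/2$ whose mean is within $O(\sigma)$ of $\mu^\star$. This set does not depend on the randomness of the algorithm. Apply Proposition~\ref{prop:list} with parameters $O(\sigma)$ and $\alpha/2$, and note that $d^2/\alpha=O(Nd)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cluster}}

\begin{proof}
Apply Theorem~\ref{thm:denoise} with $\eps=10^{-4}$, and write its error bound for sets of size $s$ as $\rho(s)=c\sigma\sqrt{N/s}$. Let $s_0$ be the least power of two that is at least $\max\{1,\alpha_0N\}$. The algorithm has two phases.
\begin{enumerate}
\item Go through the powers of two $s\in[s_0,N]$ in decreasing order. For each $s$, process $O(pN/s)$ uniformly random pivots $a$, one at a time. If at least $s/2$ unlabeled vectors $Y_i$ are within sketched distance $4\rho(s)$ of $Y_a$, give one new label to all unlabeled vectors within sketched distance $16\rho(s)$ of $Y_a$.
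\item Apply Lemma~\ref{lem:coarse} with $R=\sigma/\sqrt{\alpha_0}$. Label the remaining indices by their parts, using new labels.
\end{enumerate}
The time is $\Ot(Nd+N^2/s_0)=\Ot(Nd)$.

Write $\mu_j=\mu_{S_j}$ and $\rho_j=\rho(|S_j|)$. Call $i\in S_j$ \emph{accurate} if $\norm{Y_i-\mu_j}\le\rho_j$, and call every other index of $[N]$ \emph{bad}. With high probability, at most $2\cdot10^{-4}N$ indices are bad. Let $B_j$ be the ball of radius $65\rho_j$ around $\mu_j$. For $C_0>65c$, these balls are disjoint. Call $S_j$ \emph{clean} if $B_j$ contains $Y_i$ for at most $|S_j|/4$ bad indices $i$. The clusters that are not clean have total size at most $8\cdot10^{-4}N$.

\emph{Phase 1.} If $|S_j|\ge s_0$, then with high probability an accurate index of $S_j$ is drawn as a pivot at the scale $s\in(|S_j|/2,|S_j|]$. If no accurate index of $S_j$ has been labeled yet, this pivot passes the test. So, whatever the size of $S_j$, the first step that labels an accurate index of $S_j$ has $s>|S_j|/2$. Such a step exists whenever $|S_j|\ge s_0$.

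Consider this step for a clean cluster $S_j$. Since $\rho(s)\le2\rho_j$, all vectors labeled in the step are within $32\rho(s)+\rho_j\le65\rho_j$ of $\mu_j$. Thus each of their indices is either bad or an accurate index of $S_j$.

At least $s/2>|S_j|/4$ of these vectors are within $4\rho(s)$ of the pivot, so one of those is accurate. Also $s/2\le\frac54|S_j|$, which gives $\rho_j\le2\rho(s)$. Every accurate vector of $S_j$ is therefore within distance $4\rho(s)+2\rho_j\le8\rho(s)$ of the pivot, and within sketched distance $16\rho(s)$. So this step gives one label to all accurate indices of $S_j$, and to no accurate index of another cluster.

\emph{Phase 2.} A clean cluster whose accurate indices remain unlabeled has $|S_j|<s_0$, and hence $\alpha_j<2\alpha_0$. For $C_0\ge3$, the means of two such clusters are more than $4R$ apart. By Lemma~\ref{lem:coarse}, with high probability, their typical indices share a part exactly when they belong to the same cluster. By Markov's inequality, with probability at least $0.95$, at most $0.004N$ indices of $\bigcup_jS_j$ are not typical.

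Discard the bad indices, the clusters that are not clean, and the indices that are not typical. At least $0.99N$ indices remain, and their labels are correct.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

\begin{proof}
We maintain a partition of $[N]$ with one iterate $\theta_C$ for each part $C$. Initially there is one part, with iterate $0$. In each of $T$ steps and for each part $C$, apply Theorem~\ref{thm:ldd} with $\gamma=1/(30T)$ to the vectors $(\nabla f_i(\theta_C))_{i\in C}$. Give each resulting part $C'$ the iterate
\[
\theta_{C'}=\theta_C-\frac1{|C'|}\sum_{i\in C'}\nabla f_i(\theta_C).
\]
At the end, output the iterates of the parts of size at least $\alpha N/2$. The bounds on time, gradient evaluations and list size are immediate.

Follow the chain of parts obtained by always moving to the subpart with the most indices of $S$. By~\eqref{eq:sub}, Theorem~\ref{thm:ldd}(b) applies to $S\cap C$ with $s=|S|$. So the chain loses at most $|S|/30$ indices of $S$ in expectation. With probability at least $1-\frac1{15}-\frac1{30}=\frac9{10}$, it keeps at least half of $S$, and Theorem~\ref{thm:ldd}(a) holds at each of its steps.

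In this event, consider a step from $C$ to $C'$. By~\eqref{eq:sub}, the average gradient over $S\cap C'$ is within $\sqrt2\sigma$ of $\nabla f_S(\theta_C)$, and within $\sigma\sqrt{2L/\alpha}$ of the average gradient over $C'$. The map $\theta\mapsto\theta-\nabla f_S(\theta)$ fixes $\theta^\star$ and is $(1-1/\kappa)$-Lipschitz. Hence
\[
\norm{\theta_{C'}-\theta^\star}\le(1-1/\kappa)\norm{\theta_C-\theta^\star}+3\sigma\sqrt{L/\alpha}.
\]
After $T$ steps, the error is at most $e^{-T/\kappa}B+3\kappa\sigma\sqrt{L/\alpha}$. The first term is at most $\sigma$, and $\sqrt L=\Ot(T)$.
\end{proof}

\section{Conclusions and Future Directions}

Together with~\cite{CDG19,DHL19,DL22}, our results show that bounded covariance mean estimation with optimal error takes nearly-linear time at every corruption rate, where a list is output once the outliers are too numerous for a single answer.

Several questions remain. The powers of the logarithm in our running time are large, and we have not tried to reduce them. They are driven by the parameter $L$ of Theorem~\ref{thm:ldd}, whose best possible value we do not know. In Theorem~\ref{thm:opt}, the error has a factor $T$ because the losses of successive decompositions add up. Can this factor be removed? Finally, our algorithms take one scale $\sigma$ as input. Clusters with different unknown scales can be handled in polynomial time~\cite{DKLP25}, and it would be interesting to do the same in nearly-linear time.

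\end{document}
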